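# Forecasting Cell Fate: Minimax Extrapolation Exponents for Noisy Koopman Generative Models from Distribution Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Koopman models are trained on unpaired snapshots from a short time window and then used to predict populations far beyond it. We determine how accurate such predictions can be. We consider stable, diagonalizable, linear Gaussian latent dynamics in which noise reaches every mode, observed through an arbitrary unknown decoder with bounded outputs. Given $n$ cells in at most $J$ snapshots, put $L=\min\{J,\log n\}$. We prove that population matching under fixed spectral bounds predicts the entire future, including the terminal population, with Wasserstein error at most $C\exp(-cL^\beta)$, where

$$\frac1\beta=1+\frac{\pi}{\pi-2\theta}\Bigl(1-\frac1r\Bigr).$$

Here $\theta$ is the largest angle between an eigenvalue and the negative real axis, and $r$ is the rank of the eigenvalues over the rationals. For non-Liouville spectra, nondegenerate initial laws and almost every bias, no method achieves a larger exponent, even if it knows the latent dynamics. The bounds match at every horizon beyond twice the training window, up to a power of $\log L$ inside the exponential. Without noise, worst-case forecasting fails at a horizon of order $\log\log n$. For hidden reversible diffusions on closed manifolds, polynomial rates are guaranteed exactly in dimensions one and two.

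## 1 Introduction

Sequencing destroys the cell it measures, so a single-cell time course consists of unpaired samples from a few time points. A central goal is to predict what the population will become after the last of them. Lu et al. (2026) approach this problem with KoopCell, which decodes a linear latent flow, and KoopCell-M, which adds noisy memory variables and developmental branches. They report better extrapolation than neural differential equations and relate it to recovery of the Koopman spectrum.

Their theory proves convergence for exact, continuously observed distributions and fixed nested observables, under stability and identifiability assumptions. It leaves open what a good fit to finitely many samples implies about the distant future when the decoder is unknown. The difficulty is that a decoder can conceal a change during the training window and reveal it later.

In this work, we quantify how much a decoder can conceal. The answer depends on the geometry and the arithmetic of the spectrum. Oscillation controls how quickly information from the training window decays. The rational rank controls how many distinct decay rates a nonlinear decoder can create. Our main contributions are the following.

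- **Fitting implies forecasting.** Two population curves that obey common spectral bounds and nearly agree on separated snapshots nearly agree forever (Theorem 3.2). No identifiability is required. The result covers KoopCell-M with any decoder and finitely many branches, provided its drift is stable and diagonalizable and its noise is controllable.
- **The exponent is optimal.** For non-Liouville spectra, nondegenerate Gaussian initial laws and almost every bias, we prove a matching lower bound over decoders of the full latent state (Theorem 3.3). In this setting, the terminal population can be predicted at a polynomial rate in $n$ if and only if all eigenvalues are real and commensurate.
- **We identify what makes long-range prediction possible.** Fitting the spectrum can beat every fixed reweighting of the data. Noise must reach every mode. For hidden reversible diffusions on closed manifolds, the critical dimension is two (Section 4).

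## 2 Preliminaries

**Problem Formulation and Notation.** A hidden process $Y_t$ is observed through a *decoder*, meaning a time-independent Markov kernel into $\mathcal X=[0,1]^G$. Measurable maps and noisy readouts are special cases. We write $\rho_t$ for the decoded law and $\rho[\varphi]=\int\varphi\,d\rho$.

Fix a training window $[0,\tau]$. A *design* assigns $n$ independent cells to at most $J$ prescribed times in this window. For a given hidden process and $t\in[\tau,\infty]$, the minimax risk is

$$\mathcal R_t(n,J)=\inf_{\text{design}}\ \inf_{\widehat\rho_t}\ \sup_{\text{decoder}}\ \mathbb E\,W_2(\widehat\rho_t,\rho_t).$$

Unless stated otherwise, $L=\min\{J,\log n\}$ and $\ell=\log L$. Positive constants $c,C$ may depend on the hidden process, $\tau$ and $G$, but not on $t,n,J$ or the decoder.

**Latent Koopman Dynamics and Memory.** Our main hidden process is

$$dY_t=(\mathsf KY_t+b)\,dt+\Sigma\,dW_t,\qquad Y_t\in\mathbb R^d, \tag{1}$$

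where $Y_0$ is Gaussian with covariance $V_0$ and independent of $W$. Throughout, $\mathsf K$ is diagonalizable over $\mathbb C$, with eigenvalues $-\lambda_1,\dots,-\lambda_d$ and $a:=\min_j\operatorname{Re}\lambda_j>0$. Put $\bar m=\mathbb EY_0+\mathsf K^{-1}b$. After moving the origin to the equilibrium mean,

$$Y_t\sim\mathcal N(e^{t\mathsf K}\bar m,V_t),\qquad V_t=V_\infty+e^{t\mathsf K}(V_0-V_\infty)e^{t\mathsf K^\top}. \tag{2}$$

The noise is *controllable* if $[\Sigma,\mathsf K\Sigma,\dots,\mathsf K^{d-1}\Sigma]$ has rank $d$. In that case $V_t\succ0$ for $0<t\le\infty$. Otherwise $V_\infty$ is singular.

KoopCell corresponds to $\Sigma=0$. In KoopCell-M, $Y=(Z,H)$, noise enters only the memory $H$, and the decoder reads the visible state $Z$. Its branches form a finite mixture of processes (1) with common $\mathsf K$ and $\Sigma$.

**Angle and Rank of the Spectrum.** Polynomial observables of (1) have Koopman eigenvalues $-\langle\alpha,\lambda\rangle$, $\alpha\in\mathbb N_0^d$ (Metafune et al., 2002). Define

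$$\theta=\max_j|\arg\lambda_j|,\qquad r=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\lambda_1,\dots,\lambda_d\}.$$

For any $\theta\in[0,\pi/2)$ and $r\in[1,\infty]$, set

$$\kappa=\frac{\pi}{\pi-2\theta},\qquad \beta=\frac1{1+\kappa(1-1/r)},\qquad \mathcal E(L,t)=\max\Bigl\{\frac{L}{(1+t)^\kappa},\,L^\beta\Bigr\}. \tag{3}$$

We call $\lambda$ *non-Liouville* if $|\langle q,\lambda\rangle|\ge c|q|^{-C}$ for all $q\in\mathbb Z^d$ with $\langle q,\lambda\rangle\ne0$. Exact resonances are allowed. The condition holds for every matrix with rational entries, by Liouville's inequality. It also holds for almost every matrix, with $r=d$, by the Borel–Cantelli lemma.

**Spectral Type.** The upper bounds use only two properties of the population curve.

**Definition 2.1.** Let $B\ge\max\{2,\tau\}$. A function $f$ has *type* $(\theta,r,B)$ if:

- **(T1)** It extends holomorphically to $S=\{\operatorname{Re}t>\tau/4,\ |\operatorname{Im}t|<1/B\}$, with $|f|\le B$.
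- **(T2)** For $B\le t\le\infty$,
$$f(t)=a_0+\sum_{j\ge1}a_je^{-\mu_j(t-B)},\qquad \sum_{j\ge0}|a_j|\le B,\quad |\arg\mu_j|\le\theta,\quad |\mu_j|\ge j^{1/r}/B.$$

A curve $(\rho_t)$ has this type if $t\mapsto\rho_t[\varphi]$ does for every measurable $\varphi$ with $|\varphi|\le1$.

Decoding preserves type, as does increasing $\theta$, $r$ or $B$. By interleaving exponents, the difference of two functions of type $(\theta,r,B)$ has type $(\theta,r,2B)$. The two spectra need not be related.

## 3 Main Results

### 3.1 Population Matching Controls the Entire Future

**Proposition 3.1.** If the noise is controllable, the laws of (1) have type $(\theta,r,B)$ for some $B$. The same holds for finite mixtures with common $\mathsf K,\Sigma$. Every decoding has this type with the same $B$.

**Theorem 3.2 (Stability at all horizons).** Let $\rho$ and $\widehat\rho$ have type $(\theta,r,B)$. Let $t_1<\dots<t_J$ lie in $[\tau/2,\tau]$, with gaps at least $\tau/(BJ)$. Suppose that $\max_kW_2(\rho_{t_k},\widehat\rho_{t_k})\le\varepsilon<1$, and put $L=\min\{J,\log(1/\varepsilon)\}$. Then

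$$W_2(\rho_t,\widehat\rho_t)\le Ce^{-c\,\mathcal E(L,t)}\qquad\text{for all }t\in[\tau,\infty].$$

The constants depend only on $\theta,r,B,\tau,G$. The same statement holds with total variation in place of $W_2$, with constants independent of $G$.

The fitted model may have the wrong decoder, latent dimension and eigenvalues. The true curve need not come from a linear model.

The proof has two stages. Analytic continuation carries the accuracy $e^{-L}$ to time $T$, where it has degraded to about $\exp(-L/T^\kappa)$. At $T\asymp M^{1-1/r}$, all but $M$ modes have decayed below $e^{-CM}$, and a linear recurrence extrapolates those $M$ modes to infinity. Balancing $L/T^\kappa\asymp M$ gives $M\asymp L^\beta$.

### 3.2 The Minimax Exponent

**Theorem 3.3 (Minimax extrapolation).** Consider (1) with controllable noise.

1. For all $t\in[\tau,\infty]$,
$$\mathcal R_t(n,J)\le C\exp\bigl(-c\,\mathcal E(L,t)\bigr).$$
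A single population-matching estimator attains this bound at every $t$. It uses no information about the hidden process beyond $(\theta,r,B)$.

2. Suppose also that $\lambda$ is non-Liouville and $V_0\succ0$. For Lebesgue-almost every $b$, all sufficiently large $L$ and all $t\in[2\tau,\infty]$,
$$\mathcal R_t(n,J)\ge\exp\bigl(-C\,\mathcal E(L,t)\,(\log L)^{3+5\kappa}\bigr).$$
This holds already for decoders that output one of two cell types, with a probability that is a 1-Lipschitz function of $Y_t$.

Up to the logarithmic factors, accuracy therefore deteriorates until the horizon $L^{(1-\beta)/\kappa}$ and no further. Predicting the terminal population within $\delta$ requires both $J$ and $\log n$ to be at least of order $(\log(1/\delta))^{1/\beta}$, up to powers of $\log\log(1/\delta)$, and this order suffices. Additional cells cannot compensate for too few snapshots.

| Eigenvalues of $\mathsf K$ | $\kappa$ | $r$ | $\beta$ |
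|---|---|---|---|
| $-0.2,\ -0.4,\ -1$ | $1$ | $1$ | $1$ |
| $-1,\ -\sqrt2$ | $1$ | $2$ | $2/3$ |
| $d$ generic real eigenvalues | $1$ | $d$ | $d/(2d-1)$ |
| $-1\pm\mathrm i$ | $2$ | $2$ | $1/2$ |
| $(-1\pm\mathrm i\sqrt{31})/4$ | $\approx8.84$ | $2$ | $\approx0.18$ |

The first and last rows use eigenvalues from the two toy systems of Lu et al. (2026), here as spectra of noisy latent models.

**Remark (Decoders of the visible state).** Part 2 lets the decoder read all of $Y_t$. The same exponents also occur within the KoopCell-M architecture. Given a matrix $A$ that satisfies the hypotheses on $\mathsf K$, take

$$dZ=(AZ+H)\,dt,\qquad dH=-\lambda_*H\,dt+dW,$$

where $\lambda_*$ is a large integer multiple of $2\operatorname{Re}\lambda_1$. The augmented system is diagonalizable and controllable, and it has the same angle and rank as $A$. Start it from equilibrium shifted by $(\bar m,0)$. Then $Z_t$ satisfies (2) with drift $A$ and constant positive definite covariance. The lower-bound proof uses only these marginals, so it applies to decoders of $Z_t$ for almost every $\bar m$.

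## 4 Implications

We now answer three questions. **Q1.** Does fitting a spectrum help extrapolation? **Q2.** What does noisy memory contribute? **Q3.** What happens when the hidden dynamics are nonlinear? Proofs are in Appendix A.5.

### 4.1 Fitting the Spectrum Beats Fixed Extrapolation Rules

Polynomial, spline and kernel extrapolation with fixed hyperparameters are affine in the observations. All such rules lose the polynomial rate as soon as one eigenvalue is unknown.

**Proposition 4.1.** Let $Y_t\sim\mathcal N(e^{-\lambda t},1)$ with unknown $\lambda\in[1,2]$. Observe $n$ labels $X_i\in\{-1,1\}$ at chosen times in $[0,\tau]$, through an unknown decoder. Population matching estimates the terminal mean label with root-mean-square error at most $Cn^{-c}$. For large $n$, every estimator $w_0+\sum_iw_iX_i$ with deterministic weights and times has worst-case error at least $\exp(-C\sqrt{\log n}\,(\log\log n)^7)$.

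### 4.2 Noise Must Reach Every Mode

**Proposition 4.2.** Consider (1) with $V_0\succ0$ and noise that is not controllable. For large $n$, every $J$ and every $t\ge(2a)^{-1}\log\log n+C$,

$$\mathcal R_t(n,J)\ge1/8.$$

Over two-type decoders with 1-Lipschitz probabilities, the risk is still at least $c/\sqrt{\log n}$. If $\Sigma=0$, then also $\mathcal R_t(n,J)\le C\exp(-cLe^{-Ct})$ for $t\ge\tau$.

With $J\ge\log n$, a stable noiseless latent flow thus has a worst-case forecast horizon of order $\log\log n$. Controllable noise, even if it enters only through memory, makes the horizon infinite.

### 4.3 A Critical Dimension for Hidden Nonlinear Dynamics

**Theorem 4.3.** Let $Y_t$ have generator $\Delta-\nabla U\cdot\nabla$ on a closed connected Riemannian $d$-manifold, with smooth $U$ and any initial law. Let $J\ge\log n$. Then

$$\mathcal R_\infty(n,J)\le\begin{cases}Cn^{-c},&d\le2,\\[2pt] C\exp\bigl(-c(\log n)^{d/(2d-2)}\bigr),&d\ge3.\end{cases}$$

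For each $d\ge3$, there is a flat torus on which Brownian motion started at a point satisfies, for large $n$,

$$\mathcal R_\infty(n,J)\ge\exp\bigl(-C(\log n)^{d/(2d-2)}(\log\log n)^7\bigr).$$

## 5 Related Work

**Learning and forecasting from snapshots.** Lu et al. (2026), Ma et al. (2026) and Wang et al. (2026) learn latent dynamics from unpaired populations. Botvinick-Greenhouse and Yang (2026) and Yu and Li (2026) prove generic identifiability when the full state is observed. Our bounds are quantitative and allow a decoder that destroys identifiability. Kim (2026) obtains minimax forecasting rates from temporal regularity of the distribution curve. Kostic et al. (2024) obtain forecasts uniformly in time from observed transitions, which snapshots do not provide.

**Analytic continuation and exponential sums.** Power-law stability at a fixed distance from the data is well understood (Demanet and Townsend, 2019; Trefethen, 2020; Brown and Grabovsky, 2024). Lemmas A.1 and A.2 are arguments of this classical kind. The harmonic-measure exponent vanishes as the horizon tends to infinity, so they do not control the terminal population.

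When $\sum_j1/|\mu_j|<\infty$, biorthogonal families recover individual coefficients of a Dirichlet series (Fattorini and Russell, 1971). For the spectra of (1), this sum diverges. Our recurrence estimate follows the idea of Turán's power sum method (Turán, 1984). Our lower bound adapts canonical products with zeros on rays (Levin, 1996), replacing each zero by a cluster of Koopman eigenvalues. Diophantine conditions play a related role in the polynomial estimates of Coman and Poletsky (2010). The reduction of minimax risk to a deterministic modulus is standard (Donoho, 1994). To our knowledge, the exponent $\beta$ and its optimality are new.

## 6 Conclusions

For stable, diagonalizable latent dynamics with controllable noise, fitting a short window under fixed spectral bounds controls the whole future for every decoder. Under the nondegeneracy conditions of Theorem 3.3, the optimal exponent is determined by the angle and the rational rank of the spectrum. Natural next problems are drifts with Jordan blocks and decoders known to be stably invertible.

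## Appendix A: Theory

Sections A.1–A.2 prove the upper bounds. Section A.3 constructs exponential sums that remain invisible during training, and Section A.4 realizes them by decoders. Section A.5 proves the results of Section 4. We write $I=[\tau/2,\tau]$ and $f_g(t)=\mathbb Eg(Y_t)$.

### A.1 Spectral type of latent linear dynamics

*Proof of Proposition 3.1.* The Gaussian density is holomorphic in its mean and symmetric covariance. On a small complex neighborhood of a compact set of real nondegenerate parameters, it is bounded by $Ce^{-c|y|^2}$.

The parameters in (2), for $t\in[\tau/4,\infty]$, form such a compact set. They are entire in $t$, with bounded derivatives on $\{\operatorname{Re}t\ge0,\ |\operatorname{Im}t|\le1\}$. This gives (T1) for $f_g$, uniformly over $|g|\le1$.

Write $e^{t\mathsf K}=\sum_jw_j\Pi_j$, where $w_j=e^{-\lambda_jt}$ and the $\Pi_j$ are the rank-one projections of an eigenbasis. Treating $w$ as a free variable in (2) gives $f_g(t)=\Psi(w)$. The function $\Psi$ is holomorphic and uniformly bounded on a polydisc $|w_j|\le2\delta$ that does not depend on $g$. Its Taylor coefficients are therefore at most $C(2\delta)^{-|\alpha|}$. Once $e^{-aB}\le\delta$, we obtain a summable expansion as in (T2), with exponents in

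$$\mathcal M_\lambda=\{\langle\alpha,\lambda\rangle:\ 0\ne\alpha\in\mathbb N_0^d\}\subset\{|\arg z|\le\theta\}.$$

Group equal exponents. If $|\langle\alpha,\lambda\rangle|\le x$, then $|\alpha|\le x/a$. Such a point has coordinates $O(x)$ in the free abelian group $\sum_j\mathbb Z\lambda_j\cong\mathbb Z^r$. Hence $\mathcal M_\lambda$ has at most $Cx^r$ points of modulus at most $x$, and none of modulus below $a$. Ordering by modulus gives $|\mu_j|\ge cj^{1/r}$.

Mixtures are convex combinations with the same exponents. A decoder replaces a test function $\varphi$ by $g(y)=\mathbb E[\varphi(X)\mid Y=y]$, which is again bounded by one. ∎

### A.2 From snapshots to the infinite horizon

**Lemma A.1 (From snapshots to the window).** Let $f$ satisfy (T1), and suppose $|f(t_k)|\le\varepsilon$ at times as in Theorem 3.2. Then $\sup_I|f|\le Ce^{-cL}$, where $L=\min\{J,\log(1/\varepsilon)\}$.

*Proof.* We may assume $L$ is large. For $1\le J'\le J$, keep every $\lfloor J/J'\rfloor$-th time and relabel. This gives $J'$ times with gaps at least $\tau/(2BJ')$.

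Let $\Phi$ map $S$ conformally onto the unit disc, and define

$$b_k(t)=\frac{\Phi(t)-\Phi(t_k)}{1-\overline{\Phi(t_k)}\,\Phi(t)}.$$

By compactness, $c|t-t_k|\le|b_k(t)|\le q<1$ on $I$, uniformly in $t_k\in I$. Thus

$$\prod_{i\ne k}|b_i(t_k)|\ge(c/J')^{J'-1}(k-1)!\,(J'-k)!\ge C^{-J'}.$$

The interpolant $\widetilde f=\sum_kf(t_k)\prod_{i\ne k}b_i/b_i(t_k)$ is therefore bounded by $C^{J'}\varepsilon$ on $S$. The difference $f-\widetilde f$ is divisible by the Blaschke product $\prod_kb_k$, so it is at most $(B+C^{J'}\varepsilon)q^{J'}$ on $I$. Hence

$$\sup_I|f|\le2C^{J'}\varepsilon+Bq^{J'}.$$

Take $J'=\lfloor cL\rfloor$ with $c$ small. ∎

**Lemma A.2 (Finite horizons).** If $f$ has type $(\theta,r,B)$ and $\sup_I|f|\le Be^{-L}$, then

$$|f(t)|\le B\exp\bigl(-c_0L/(1+t)^\kappa\bigr)\qquad(t\ge\tau/2).$$

*Proof.* By (T2), $f$ extends with the bound $B$ to

$$\Omega=S\cup\{t:\ |\arg(t-B)|<\pi/2-\theta\}.$$

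The two extensions agree because their common domain is convex and contains a real interval. Let $\omega$ be the harmonic measure of $I$ in $\Omega\setminus I$, extended by one on $I$. It is positive and continuous on $\Omega$. The two-constants theorem gives $|f|\le Be^{-L\omega}$. In particular, $|f|\le Be^{-cL}$ on the compact set

$$[\tau/2,B+2]\ \cup\ \{B+\zeta^{1/\kappa}:\ |\zeta-1|\le1/2\}.$$

On $\{\operatorname{Re}\zeta>0,\ |\zeta-1|>1/2\}$, consider the subharmonic function

$$\log\frac{|f(B+\zeta^{1/\kappa})|}{B}+\frac{cL}{\log5}\log\Bigl|\frac{\zeta+1}{\zeta-1}\Bigr|.$$

It is bounded above and has nonpositive upper limits at all finite boundary points. By the Phragmén–Lindelöf principle it is nonpositive. For real $\zeta\ge2$, the last logarithm is at least $2/\zeta$. Substituting $\zeta=(t-B)^\kappa$ proves the claim for $t\ge B+2$. ∎

**Lemma A.3 (Saturation).** Under the same hypotheses, $\sup_{t\ge\tau/2}|f(t)|\le Ce^{-cL^\beta}$.

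*Proof.* *Step 1: Truncation.* For an integer $M\ge1$ and a constant $C_2$ to be chosen, put

$$h=M^{-1/r},\qquad T=B+C_2M^{1-1/r},\qquad c_1=(\cos\theta)/B.$$

Let $P$ be the sum of the terms $0\le j\le M$ in (T2), with $\mu_0=0$. Since $\operatorname{Re}\mu_j\ge c_1j^{1/r}$,

$$|f(t)-P(t)|\le Be^{-c_1C_2M}\qquad(t\ge T). \tag{4}$$

*Step 2: Recurrence.* Fix $t_0\in[T,T+h]$ and let $z_j=e^{-h\mu_j}$. Summing geometric series gives

$$\sum_{k\ge0}P(t_0+kh)x^k=\frac{\mathcal N(x)}{\prod_{j=0}^M(1-z_jx)},\qquad\deg\mathcal N\le M.$$

Multiply by the denominator and keep degrees at most $M$. This shows that the absolute values of the coefficients of $\mathcal N$ sum to at most $2^{M+1}(M+1)\max_{k\le M}|P(t_0+kh)|$.

Since $z_0=1$, each Taylor coefficient of the reciprocal of the denominator is bounded by

$$\prod_{j=1}^M\frac1{1-|z_j|}\le\prod_{j=1}^M\Bigl(1+\frac{(M/j)^{1/r}}{c_1}\Bigr)\le\Bigl(1+\frac1{c_1}\Bigr)^M\frac{M^M}{M!}\le C^M.$$

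Here we used $(1-e^{-y})^{-1}\le1+1/y$. Varying $t_0$ yields

$$\sup_{t\ge T}|P(t)|\le C_1^M\sup_{[T,\,T+(M+1)h]}|P|, \tag{5}$$

where $C_1\ge1$ does not depend on $C_2$.

*Step 3: Choice of parameters.* Choose $C_2$ so that $c_1C_2=1+\log C_1$. For $t\le T+(M+1)h$ we have $1+t\le(B+C_2+3)M^{1-1/r}$. Take $M=\lfloor cL^\beta\rfloor$ with $c$ small; the lemma is trivial if $M=0$.

By the definition of $\beta$, Lemma A.2 gives $|f|\le Be^{-c_1C_2M}$ on $[\tau/2,\,T+(M+1)h]$. Equations (4) and (5) then give $|f|\le3Be^{-M}$ on all of $[\tau/2,\infty]$. ∎

*Proof of Theorem 3.2.* For $|\varphi|\le1$, the function $\rho_t[\varphi]-\widehat\rho_t[\varphi]$ has type $(\theta,r,2B)$. Apply Lemma A.1, and then Lemmas A.2 and A.3 with $cL$ in place of $L$. The supremum over $\varphi$ gives the total variation statement. For $W_2$, use 1-Lipschitz tests that vanish at the origin, divided by $\sqrt G$, and the inequalities $W_1\le W_2\le G^{1/4}W_1^{1/2}$. ∎

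*Proof of Theorem 3.3, part 1.* We may assume $L$ is large. Divide the cells evenly among $J'=\lfloor L\rfloor$ equally spaced times in $I$, and let $\bar\rho_k$ be the empirical laws.

For $N$ samples, partitioning $\mathcal X$ into cubes of side about $N^{-1/(G+2)}$ gives an expected $W_1$ error of at most $CN^{-1/(G+2)}$. Since $J'\le\log n$, Markov's inequality gives

$$\max_kW_2(\bar\rho_k,\rho_{t_k})\le n^{-c}$$

with probability at least $1-Cn^{-c}$.

Choose a curve $\widehat\rho$ of type $(\theta,r,B)$ that minimizes $\max_kW_2(\bar\rho_k,\widehat\rho_{t_k})$ up to $1/n$. Any subclass containing the truth would serve equally well. The choice can be made measurably from a countable family whose values at the design times are dense.

On the event above, Theorem 3.2 applies with $\varepsilon=3n^{-c}$. The complementary event contributes at most $Cn^{-c}\le Ce^{-c\mathcal E(L,t)}$. ∎

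### A.3 Exponential sums that switch on late

Put $p=1+1/\kappa=2-2\theta/\pi$. We call $\mathcal M\subset\{|\arg z|\le\theta\}$ *$(\theta,r)$-thick* if there is a constant $B'$ with the following property. For all integers $m,j\ge1$ and real $s\ge B'm^{1/r}$, one can choose $m$ points of $\mathcal M$ in each of the two discs

$$|z-sj^pe^{\pm\mathrm i\theta}|\le sj^{p-1}/4, \tag{6}$$

so that all $2m$ points are at mutual distance at least $(smj)^{-B'}$. The discs coincide when $\theta=0$.

**Lemma A.4.** If $\lambda$ is non-Liouville, then $\mathcal M_\lambda$ is $(\theta,r)$-thick.

*Proof.* Label the eigenvalues so that $\arg\lambda_1=\theta$, and choose rationally independent $\lambda_{i_1},\dots,\lambda_{i_r}$. Consider

$$\lfloor sj^p/|\lambda_1|\rfloor\lambda_1+\sum_{l=1}^r\alpha_l\lambda_{i_l},\qquad0\le\alpha_l<\lceil(2m)^{1/r}\rceil.$$

These are at least $2m$ points, within $Cm^{1/r}$ of $sj^pe^{\mathrm i\theta}$ and separated by $cm^{-C}$. If $\theta=0$, take $2m$ of them. Otherwise take $m$ of them and their conjugates, which also belong to $\mathcal M_\lambda$. For large $B'$, the two families lie in the discs (6) and are at distance at least one from each other. ∎

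**Lemma A.5 (Balance along the two rays).** Let

$$\phi(u)=\log|1-u^{-p}|+\log|1-e^{2\mathrm i\theta}u^{-p}|.$$

For integers $1\le j\le N$, we have $\sum_{1\le i\le N,\ i\ne j}\phi(i/j)\ge-C\log(2N)$.

*Proof.* Integration by parts and the beta integral give

$$\int_0^\infty\log(1+zu^{-p})\,du=\frac{\pi z^{1/p}}{\sin(\pi/p)}\qquad(|\arg z|<\pi).$$

Take real parts at $z=-1$ and $z=-e^{2\mathrm i\theta}$, using dominated convergence on the cut. Then $\int_0^\infty\phi$ is a multiple of $\cos(\pi/p)+\cos((\pi-2\theta)/p)$. The two angles sum to $\pi$, so $\int_0^\infty\phi=0$.

For $u>1$, we have $\phi(u)\le\log(1-u^{-2p})<0$. It therefore suffices to bound the sum over all $i\ne j$.

Compare $\phi(i/j)$ with the mean of $\phi$ over $[(i-\frac12)/j,(i+\frac12)/j]$. Since $|\phi'(u)|\le2p/(u|u^p-1|)$, the errors sum to at most $C\log(2j)$. The omitted intervals near $0$ and $1$ contribute at most $C\log(2j)$ to $j\int|\phi|$, because both singularities are logarithmic. ∎

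**Lemma A.6 (A late switch).** Let $\mathcal M$ be $(\theta,r)$-thick and let $L$ be large. Suppose $\ell^5\le T\le L^{(1-\beta)/\kappa}$, and put $Q=L/T^\kappa$. There is a finite sum $F(t)=1+\sum_\nu a_\nu e^{-\nu t}$, with $\nu\in\mathcal M$ and $|\nu|\le L$, such that:

1. $|F(t)|\le e^{-L\ell^2}$ for complex $|t|\le\ell^2$;
2. $|F(t)-1|\le1/2$ for real $t\ge T-1$;
3. $1+\sum_\nu|a_\nu|e^{\ell^2\operatorname{Re}\nu}\le\exp(CQ\ell^{3+4\kappa})$.

*Proof.* *Step 1: Choice of exponents.* Set

$$N=\Bigl\lfloor\Bigl(\frac{T}{20\ell^4}\Bigr)^\kappa\Bigr\rfloor,\qquad m=\Bigl\lceil\frac{L\ell^2}N\Bigr\rceil,\qquad s=\frac{m\ell^2}T,\qquad M=2mN.$$

Then $1\le N\le L$, $Q\le m\le CQ\ell^{2+4\kappa}$ and $2L\ell^2\le M\le4L\ell^2$.

Since $(1-\beta)/\kappa=\beta(1-1/r)$ and $Q\ge L^\beta$, we have $T\le m^{1-1/r}$. Hence $s\ge\ell^2m^{1/r}$, and thickness applies. Choose $2m$ points for each $j=1,\dots,N$. Discs with different indices are disjoint, so we obtain $M$ distinct exponents. They satisfy

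$$3s/4\le|\nu|\le R:=2sN^p\le M/(20\ell^2)\le L.$$

*Step 2: Smallness near zero.* Define

$$F_0(t)=1+\sum_\mu d_\mu e^{-\mu t},\qquad d_\mu=-\prod_{\nu\ne\mu}(1-\mu/\nu)^{-1},$$

where $\mu,\nu$ range over the chosen exponents. This is $\prod_\nu(-\nu)$ times the divided difference of $z\mapsto e^{-zt}$ at these exponents and zero. For $|t|\le2\ell^2$ we have $R|t|\le M/10$. The Hermite–Genocchi formula then gives

$$|F_0(t)|\le\frac{(R|t|)^M}{M!}e^{R|t|}\le(e^{1.1}/10)^M\le e^{-M}.$$

*Step 3: Size of the coefficients.* Let $\mu$ be chosen from a disc of index $j$ with center $z$, and $\nu$ from a disc of index $i\ne j$ with center $z'$. Then

$$|z-z'|\ge s|j^p-i^p|\ge s|i-j|\max\{i,j\}^{p-1}.$$

Consequently $|\mu-\nu|\ge|z-z'|\bigl(1-\frac1{2|i-j|}\bigr)$ and $|\nu|\le|z'|(1+1/i)$. Therefore

$$\log|1-\mu/\nu|\ge\log|1-z/z'|-\frac1{|i-j|}-\frac1i.$$

The two centers of index $i$ together contribute $\phi(i/j)$, and each is used $m$ times. By Lemma A.5, all exponents of index different from $j$ contribute at least $-Cm\log(2N)$ to $\sum_{\nu\ne\mu}\log|1-\mu/\nu|$.

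Each of the remaining $2m-1$ exponents contributes at least $-C\ell$, by separation and $s,m,N\le L^2$. Hence $|d_\mu|\le e^{Cm\ell}$.

*Step 4: Time shift.* Put $F(t)=F_0(t+\ell^2)$. Steps 2 and 3 give properties 1 and 3. Since $\operatorname{Re}\nu\ge\frac34s\cos\theta$ and $sT=m\ell^2$, for $t\ge T-1$ we have

$$|F(t)-1|\le Me^{Cm\ell-cm\ell^2}\le1/2.$$

This is property 2. ∎

### A.4 Realization by bounded decoders

Assume controllability and $V_0\succ0$. Choose a basis of complex linear forms $\xi_j$ with $\xi_j(e^{t\mathsf K}y)=e^{-\lambda_jt}\xi_j(y)$. For an independent $Y'\sim\mathcal N(0,V_\infty)$, define the Wick polynomials

$$\psi_\alpha(y)=\mathbb E\,\xi(y+\mathrm iY')^\alpha.$$

For every polynomial $P$, Gaussian integration gives

$$\mathbb EP(Y_t+\mathrm iY')=\bigl(e^{\frac12\nabla^\top(V_t-V_\infty)\nabla}P\bigr)(e^{t\mathsf K}\bar m).$$

By (2) and the chain rule,

$$\mathbb E\psi_\alpha(Y_t)=c_\alpha(\bar m)\,e^{-\langle\alpha,\lambda\rangle t},\qquad c_\alpha=e^{\frac12\nabla^\top(V_0-V_\infty)\nabla}\xi^\alpha. \tag{7}$$

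**Lemma A.7 (Almost every bias excites all modes).** For almost every $\bar m$, and hence almost every $b$, there is $C$ such that $|c_\alpha(\bar m)|\ge(1+|\alpha|)^{-C|\alpha|}$ for all $\alpha$.

*Proof.* We use the inequality of Brudnyi and Ganzburg (1973). For a polynomial $P$ of degree $k$, a ball $\mathcal B\subset\mathbb R^d$ and a subset $E\subset\mathcal B$ of positive measure,

$$\sup_{\mathcal B}|P|\le(4d|\mathcal B|/|E|)^k\sup_E|P|.$$

It extends to complex coefficients by applying it to $\operatorname{Re}(e^{\mathrm i\vartheta}P)$.

Let $\mathcal B$ be a centered ball of radius at least one, and let $k=|\alpha|\ge1$. The leading part of $c_\alpha$ is $\xi^\alpha$. Choose a unit vector $v$ with all $\xi_j(v)\ne0$. Chebyshev's bound on leading coefficients, applied to $x\mapsto c_\alpha(xv)$, gives $\sup_{\mathcal B}|c_\alpha|\ge c^k$.

The set $\{|c_\alpha|\le k^{-(d+1)k}\}\cap\mathcal B$ thus has measure at most $Ck^{-d-1}$. There are $O(k^{d-1})$ indices of degree $k$, so the Borel–Cantelli lemma applies. The finitely many remaining indices are handled by the fact that every $c_\alpha$ is nonzero almost everywhere, and $c_0=1$. ∎

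Fix such an $\bar m$. Write $\lambda_0=2\operatorname{Re}\lambda_1=\langle\alpha_0,\lambda\rangle$, where $|\alpha_0|=2$, and put $q=1-e^{-2\lambda_0\tau}$. Choose a thin, bounded, convex complex neighborhood $\mathcal U$ of $[0,\tau]$ with three properties:

- The map $t\mapsto e^{-\lambda_0t}$ is injective on $\mathcal U$.
- $|1-e^{-\lambda_0t}|/q\le e^{-c_3}$ on $\mathcal U$, for some $c_3\in(0,1]$.
- The continued Gaussian density satisfies $|p_t(y)|\le Ce^{-c|y|^2}$ for $t\in\mathcal U\cup[0,\infty]$.

Let $\|g\|=\max\{\|g\|_\infty,\operatorname{Lip}g\}$. Let $\chi$ be a 1-Lipschitz cutoff with values in $[0,1]$, equal to one on $|y|\le L^2$ and zero on $|y|\ge2L^2$. Set $g_0=1$ and $g_\alpha=\chi\psi_\alpha/c_\alpha(\bar m)$ for $\alpha\ne0$.

Gaussian moment bounds give $|\psi_\alpha(y)|+|\nabla\psi_\alpha(y)|\le C^k(|y|+\sqrt k)^k$ for $k=|\alpha|\ge1$. For $k\le L^2$, the integral of $|\psi_\alpha p_t|$ over $|y|>L^2$ is therefore at most $e^{-cL^4}$. Combining this with (7) and Lemma A.7, for large $L$ and $|\alpha|\le L^2$ we obtain

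$$\|g_\alpha\|\le L^{C_0|\alpha|},\qquad\bigl|f_{g_\alpha}(t)-e^{-\langle\alpha,\lambda\rangle t}\bigr|\le e^{-L^3}\quad(t\in\mathcal U\cup[0,\infty]). \tag{8}$$

**Lemma A.8 (Realization with exact zeros).** Let $L$ be large and let $F(t)=\sum_{|\alpha|\le L^2}a_\alpha e^{-\langle\alpha,\lambda\rangle t}$. Suppose

$$\sup_{\mathcal U}|F|\le e^{-c_3L\ell^2},\qquad1\le\Gamma:=\sum_\alpha|a_\alpha|L^{C_0|\alpha|}\le e^{L^2}.$$

Given any $J'\le L$ distinct times in $[0,\tau]$, there is a real $g$ with $\|g\|\le2\Gamma$ such that $f_g$ vanishes at these times and $|f_g-\operatorname{Re}F|\le e^{-L}$ on $[0,\infty]$.

*Proof.* Put $g^*=\sum_\alpha a_\alpha g_\alpha$. By (8), $\|g^*\|\le\Gamma$ and $|f_{g^*}-F|\le e^{L^2-L^3}$ on $\mathcal U\cup[0,\infty]$.

For bounded holomorphic $f$ on $\mathcal U$, let $\mathcal If\in\mathbb C^{J'}$ be the coefficient vector of the polynomial in $u=e^{-\lambda_0t}$, of degree below $J'$, that interpolates $f$ at the given times. Write this polynomial in Newton form, and express its divided differences by Cauchy's formula on a fixed contour around $[e^{-\lambda_0\tau},1]$. This gives

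$$\|\mathcal If\|_1\le C^{J'}\sup_{\mathcal U}|f|,$$

however close the times are to each other.

By (8), the linear map $x\mapsto\mathcal I\bigl(\sum_{i<J'}x_if_{g_{i\alpha_0}}\bigr)$ differs from the identity by at most $C^Le^{-L^3}\le1/2$ in operator norm. It therefore takes the value $\mathcal If_{g^*}$ at some $x$ with $\|x\|_1\le4C^Le^{-c_3L\ell^2}$.

The correction $\sum_ix_ig_{i\alpha_0}$ has norm at most $L^{2C_0L}\|x\|_1\le e^{-2L}$. Take $g=\operatorname{Re}\bigl(g^*-\sum_ix_ig_{i\alpha_0}\bigr)$. ∎

**Lemma A.9 (Two decoders).** For any hidden process, suppose $|g|\le1$ and $|f_g|\le1/(2n)$ at every design time. Then every estimator has worst-case risk at least $|f_g(t)|/4$ at time $t$.

*Proof.* Let two decoders output $(1,0,\dots,0)$ with probabilities $(1\pm g(y))/2$, and the origin otherwise. The two laws of the data are at total variation distance at most $1/2$. The two targets are at $W_2$ distance at least $|f_g(t)|$. By the triangle inequality on the common part of the data laws, the two risks sum to at least $|f_g(t)|/2$. ∎

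*Proof of Theorem 3.3, part 2.* Fix $t\in[2\tau,\infty]$ and a design. Put $\mathcal E=\mathcal E(L,t)$ and

$$T=\min\{1+t,\,L^{(1-\beta)/\kappa}\},$$

so that $\mathcal E=L/T^\kappa$. We first find an $F$ as in Lemma A.8 with $\operatorname{Re}F(t)\ge1/2$ and $\log\Gamma\le C\mathcal E\ell^{3+5\kappa}$.

If $T\ge\ell^5$, use Lemmas A.4 and A.6, choosing one index $\alpha$ for each exponent. Since $\operatorname{Re}\langle\alpha,\lambda\rangle\ge a|\alpha|$, all indices satisfy $|\alpha|\le L/a\le L^2$ and $L^{C_0|\alpha|}\le e^{\ell^2\operatorname{Re}\langle\alpha,\lambda\rangle}$. Property 3 therefore bounds $\Gamma$.

If $T<\ell^5$, take

$$F(z)=\bigl((1-e^{-\lambda_0z})/q\bigr)^{\lceil L\ell^2\rceil}.$$

It is small enough on $\mathcal U$, and $F(t)\ge1$ because $t\ge2\tau$. Moreover, $\log\Gamma\le CL\ell^3\le C\mathcal E\ell^{3+5\kappa}$.

Apply Lemma A.8 and put $\widetilde g=g/(4\Gamma)$. If $L=J$, prescribe zeros at all design times. Otherwise $L=\log n$, no zeros are needed, and $|f_{\widetilde g}|\le e^{-L}/2=1/(2n)$ throughout $[0,\tau]$. In both cases $\|\widetilde g\|\le1/2$ and $f_{\widetilde g}(t)\ge1/(16\Gamma)$. Lemma A.9 gives risk at least $1/(64\Gamma)$. ∎

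### A.5 Proofs of the implications

*Proof of Proposition 4.1.* The proof of Proposition 3.1 gives type $(0,1,B)$ uniformly in $\lambda\in[1,2]$. The upper-bound argument of Theorem 3.3 then gives the polynomial rate.

Let an affine estimator have worst-case root-mean-square error $\delta\le1$, and write $g(y)=\mathbb E[X\mid Y=y]$. Taking $g=0$ gives $w_0^2+\sum_iw_i^2\le\delta^2$, so $\sum_i|w_i|\le\sqrt n$. Bounding the bias and rescaling $g$ gives, for every $\lambda\in[1,2]$ and bounded $g$,

$$\Bigl|\sum_iw_if_g(t_i)-f_g(\infty)\Bigr|\le2\delta\|g\|_\infty. \tag{9}$$

The set $[1,\infty)$ is $(0,\infty)$-thick. Take $F$ from Lemma A.6 with $L=\log n$ and $T=\sqrt L$, and let $\Gamma$ be the left side of property 3. Thus $\log\Gamma\le C\sqrt L\,\ell^7$.

Each exponent can be written $\nu=k\lambda$, with $k=\lfloor\nu\rfloor$ and $\lambda\in[1,2]$. In this family $c_k=1$, and the truncated Hermite polynomial $g_k$ satisfies (8) uniformly in $\lambda$. Apply (9) to each term in its own model, and sum with the coefficients of $F$. This gives

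$$\Bigl|\sum_iw_iF(t_i)-1\Bigr|\le2\delta\Gamma+(1+\sqrt n)\,\Gamma e^{-L^3}.$$

The sum on the left is at most $\sqrt n\,e^{-L\ell^2}$ in absolute value. Hence $\delta\ge1/(4\Gamma)$ for large $n$. ∎

*Proof of Proposition 4.2.* Choose a unit vector $u\in\ker V_\infty$. The variance of $u\cdot Y_t$ is at least some $v>0$ on $[0,\tau]$, while (2) gives $\mathbb E(u\cdot Y_t)^2\le Ce^{-2at}$.

Take $g(y)=\cos(\omega\,u\cdot y)$, with $\omega^2=2\log(2n)/v$. Then $|f_g|\le1/(2n)$ on the window, and $f_g(t)\ge1-C\omega^2e^{-2at}\ge1/2$ at the stated horizons. Apply Lemma A.9 to $g$ and to $g/\omega$.

Now let $\Sigma=0$ and let $|g|\le1$ be arbitrary. For real $t\ge0$ and small real $z$,

$$f_g(t+z)=\int g(e^{t\mathsf K}y)\,p_z(y)\,dy.$$

The right side is holomorphic and uniformly bounded for complex $|z|<c$, so (T1) holds. Harnack's inequality along the real axis shows that the harmonic measure of $I$ in $S\setminus I$ is at least $ce^{-Ct}$ at $t$. Lemma A.1, the two-constants theorem and population matching over decoders give the upper bound. ∎

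*Proof of Theorem 4.3.* Let $(\mu_j,e_j)$ be orthonormal eigenpairs of the negative generator in $L^2$ of the invariant probability measure. The density $h$ of $Y_{\tau/4}$ with respect to this measure is bounded, uniformly in the initial law. Therefore

$$f_g(t)=\sum_{j\ge0}\langle h,e_j\rangle\langle g,e_j\rangle\,e^{-\mu_j(t-\tau/4)},$$

and the coefficients are absolutely summable by Cauchy–Schwarz, uniformly over $|g|\le1$. Weyl's law gives $\mu_j\ge cj^{2/d}$. The curve thus has type $(0,\max\{1,d/2\},B)$, and the upper-bound argument of Theorem 3.3 applies.

For the lower bound, take the generator $\sum_i\sigma_i\partial_i^2$ on $(\mathbb R/2\pi\mathbb Z)^d$, with positive, algebraic, rationally independent $\sigma_i$. Start at the origin. With $|k|_\sigma^2=\sum_i\sigma_ik_i^2$,

$$\mathbb E\cos(k\cdot Y_t)=e^{-t|k|_\sigma^2}.$$

We check that these exponents form a $(0,d/2)$-thick set. Given $s\ge B'm^{2/d}$, consider

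$$k=\bigl(\lfloor j\sqrt{s/\sigma_1}\rfloor,0,\dots,0\bigr)+\alpha,\qquad0\le\alpha_i<\lceil(2m)^{1/d}\rceil.$$

Then $\bigl||k|_\sigma-j\sqrt s\bigr|\le C\sqrt{s/B'}$, so $|k|_\sigma^2$ lies in (6) for large $B'$. Distinct $k\in\mathbb N_0^d$ have distinct vectors of squares. Liouville's inequality therefore separates their exponents by $c(sj^2)^{-C}$.

Apply Lemma A.6 with $L=\log n$ and $T=L^{1-\beta}$, where $\beta=d/(2d-2)<1$. Replace each exponential in $F$ by its cosine, and divide by $\Gamma=1+\sum_\nu|a_\nu|$. The resulting $g$ satisfies $|g|\le1$, $|f_g|\le1/(2n)$ on the window, and $f_g(\infty)=1/\Gamma$. Since $\log\Gamma\le CL^\beta\ell^7$, Lemma A.9 completes the proof. ∎

**Limitations.** The upper and lower bounds differ by a power of $\log L$ inside the exponential. The constants may be large in high dimension, so the results describe asymptotic scaling and do not give practical error bars. Theorem 3.2 requires a fixed bound $B$ for the fitted model as well as the truth, and we do not analyze the optimization that finds a fit. The lower bounds use decoders that lose information, so faster rates may hold for stably invertible ones. Drifts with Jordan blocks or neutral modes are not covered, and the lower bound of Theorem 3.3 excludes Liouville spectra.
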